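# Regularization Accelerates the Limited Memory BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized L-BFGS method of Tankaria, Sugimoto and Yamashita avoids the line search by replacing each stored pair $(s,y)$ with $(s,y+\mu s)$. The known complexity bounds for methods of this kind are no better than those of steepest descent. We prove that the shift can also accelerate L-BFGS, for every fixed memory size. With a constant scaling and a new rule for $\mu$, the same iteration finds an $\varepsilon$-stationary point of a nonconvex function with Lipschitz gradient and Hessian in $O(\varepsilon^{-7/4})$ evaluations. This order is optimal among dimension-free first-order methods. Under the Polyak–Łojasiewicz condition, the same algorithm converges linearly at a rate governed by the square root of the condition number. It takes unit steps, decreases the objective at every iteration, and never clears its memory. We also show that the original algorithm, with suitable parameter values, is accelerated on strongly convex quadratics.

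## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and possibly nonconvex, and $n$ is too large for an $n\times n$ matrix to be stored.

The L-BFGS method [9] builds its direction from the last $m$ steps $s_i$ and gradient differences $y_i$ in $O(mn)$ operations, and then performs a line search. Following the regularized Newton method of Ueda and Yamashita [16], Tankaria, Sugimoto and Yamashita [15] removed the line search. They apply the L-BFGS formula to the pairs $(s_i,y_i+\mu s_i)$, take the unit step, and adjust $\mu$ by a ratio test. They proved global convergence for strongly convex $f$, without a complexity bound.

Later work has treated nonconvex functions. Kanzow and Steck [7] proved convergence of a method that adds $\mu I$ to the L-BFGS matrix, and Mannel [10] proved convergence of a cautious line search method. Hamaguchi, Marumo and Takeda [3] obtained the bound $O(\varepsilon^{-2})$ for reaching $\|\nabla f\|\le\varepsilon$ with a regularized method, and [1] gives the same order for a safeguarded one. This is the order of steepest descent.

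Other methods are known to do better. If the Hessian is Lipschitz continuous, momentum methods need only $O(\varepsilon^{-7/4})$ evaluations [8, 11]; earlier bounds had logarithmic factors [2, 6]. Zhou [18] showed that no deterministic first-order method has a smaller dimension-free exponent, and Zhang et al. [17] extended this to randomized methods. The accelerated quasi-Newton methods of [4, 5] store a dense matrix and replace the BFGS formula by online learning. To our knowledge, no accelerated rate has been published for L-BFGS with fixed memory, apart from its classical equivalence with conjugate gradients under exact line search on a quadratic.

We prove such rates for the iteration of [15]. We use a constant scaling, which the convergence theory of [15] permits, and change only the control of $\mu$. Let $L$ and $L_2$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$, and let $\Delta=f(x_0)-\inf f$. Up to factors polynomial in $m$ and independent of $n$, the results are the following.

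1. A point with $\|\nabla f\|\le\varepsilon$ is found in
$$O\big(1+L^{1/2}\Delta^{1/2}\varepsilon^{-1}+L^{1/2}L_2^{1/4}\Delta\,\varepsilon^{-7/4}\big)$$
evaluations (Corollary 3.1).
2. If $\|\nabla f\|^2\ge2\lambda(f-\inf f)$, a point with $f-\inf f\le\varepsilon$ is found in
$$O\Big(\sqrt{L/\lambda}\,\big[\log(2\Delta/\varepsilon)+(L_2^2\Delta/\lambda^3)^{1/8}\big]\Big)$$
evaluations (Corollary 3.2).
3. On strongly convex quadratics, the algorithm of [15] attains the square-root dependence on $L/\lambda$, up to a logarithm, with its own control rule and suitable parameters (Theorem 4.1).

The first two bounds hold for a single algorithm. It needs an upper bound on $L$, but no knowledge of $L_2$, $\lambda$ or $\varepsilon$.

The proof has two main parts. We first show that the shifted L-BFGS step stays close to a momentum step of Nesterov's type [12], in which $\mu$ sets the friction. We then construct an indefinite Lyapunov function that treats positive and negative curvature together and absorbs the errors due to the older pairs.

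Several ingredients come from earlier work. The link between one-pair BFGS and conjugate gradients is due to Shanno [13]. Our acceptance test is related to the relative error test of Solodov and Svaiter [14]. Freezing the Hessian and splitting its spectrum appears in [6, 8], and summing cycle lengths by the Cauchy–Schwarz inequality appears in [11].

Section 2 states the algorithm, and Section 3 proves the complexity bounds. Section 4 treats the original control rule, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and operator norms, and put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. From now on, $c$ and $C$ are positive absolute constants that may change from line to line. The symbol $O(t)$ denotes a scalar, vector or matrix of norm at most $Ct$.

**Definition 1.1.** The modulus of continuity of the Hessian is
$$\omega(R)=\sup\{\|\nabla^2f(x)-\nabla^2f(x')\|:\|x-x'\|\le R\}.$$

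## 2 The regularized L-BFGS method

Fix $\ell>0$. For $\mu>0$, put $\hat y_i=y_i+\mu s_i$. The matrix $\hat H_k(\mu)$ is obtained from $(\ell+\mu)^{-1}I$ by the updates
$$H\leftarrow V_i^THV_i+\frac{s_is_i^T}{s_i^T\hat y_i},\qquad V_i=I-\frac{\hat y_is_i^T}{s_i^T\hat y_i},\qquad i=\max\{0,k-m\},\dots,k-1 .$$
This is the matrix of [15] with scaling $\gamma_k=1/\ell$. The trial step is $d=-\hat H_k(\mu)g_k$, and the ratio of actual to predicted reduction is
$$r=\frac{f_k-f(x_k+d)}{-\frac12g_k^Td}.$$
We use the abbreviations
$$\zeta=\frac{\mu}{\ell+\mu},\qquad \Lambda=\frac1{\zeta\mu}=\frac{\ell+\mu}{\mu^2}.$$

The following observation motivates the algorithm; Lemma 3.2 makes it precise. If $\mu s_i\approx-g_i$ for the recent steps, then
$$d\approx(1-\zeta)s_{k-1}-\frac{g_k+y_{k-1}}{\ell+\mu}.$$
This is a momentum step with friction $\zeta$. To stay in this regime, we decrease $\mu$ slowly and monitor a residual $\rho\geq 0$. With $z=\mu d$ and $\tilde y=\nabla f(x_k+d)-g_k$, it is defined by
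$$\rho^2\|z\|^2=\|g_k+z\|^2+\|\tilde y\|^2+\frac{|z^T\tilde y|}{\zeta}.\tag{2.1}$$

---

**Algorithm 2.1 (Regularized L-BFGS with residual control).**

**Step 0.** Choose $x_0$, the memory $m\ge1$, and parameters $\ell$ and $p$. Set $\mu_{\max}=p^2\ell$, $\mu=\mu_{\max}$ and $k=0$.

**Step 1.** Stop if $g_k$ is small enough.

**Step 2.**

- **Step 2-1.** Compute $d=-\hat H_k(\mu)g_k$ by the two-loop recursion. Evaluate $f$ and $\nabla f$ at $x_k+d$.
- **Step 2-2.** If
$$r\ge1\quad\text{and}\quad\rho^2\le1/p,\tag{2.2}$$
go to Step 3. Otherwise set $\mu=\mu_{\max}$ and return to Step 2-1.

**Step 3.** Set $x_{k+1}=x_k+d$, replace $\mu$ by $(1-\zeta/p)\mu$, increase $k$ by one, and return to Step 1.

---

Each trial costs $O(mn)$ operations and one evaluation of $f$ and $\nabla f$. The last $m$ pairs are always used, including those with $s_i^Ty_i\le0$. The return to $\mu_{\max}$ plays the role that a restart plays in a momentum method.

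## 3 Global complexity

The following assumption is in force throughout this section.

**Assumption 3.1.**

(i) $f$ is twice continuously differentiable and bounded below, and $\|\nabla^2f(x)\|\le L$ for all $x$.

(ii) $\ell\ge4L$ and $p\ge C_0m$, where $C_0$ is a sufficiently large absolute constant.

Put $\theta=m/p$ and $\sigma=p^{-1/2}$, so that $\sigma^2\le\theta\le1/C_0$. At finitely many places we need $\theta$ to be smaller than an absolute constant, and these requirements fix $C_0$. The constants $c$ and $C$ do not depend on $C_0$. We assume $g_0\ne0$ and ignore Step 1.

A *cycle* starts at an index $a$ where $\mu=\mu_{\max}$ is used. It ends at the next index $b$ where a trial is rejected; if there is none, $b=\infty$. Within a cycle, $\mu_k,\zeta_k,\Lambda_k,d_k,z_k,\rho_k$ denote the quantities of the trial at $x_k$. In particular, for $k=b$ they refer to the rejected trial. We have
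$$\mu_a=p^2\ell,\qquad(1-\zeta_k/p)\mu_k\le\mu_{k+1}\le\mu_k\quad(a\le k<b).\tag{3.1}$$
Lemmas 3.1–3.4 use only (3.1) and the validity of (2.2) for $k<b$.

An accepted step satisfies $\|g_k+z_k\|\le\sigma\|z_k\|$ and $\|g_{k+1}+z_k\|\le\sqrt2\sigma\|z_k\|$. Hence $\|g_k\|$ and $\|g_{k+1}\|$ both equal $(1+O(\sigma))\|z_k\|$. Since $r\ge1$, we also get
$$f_k-f_{k+1}\ge\tfrac13\max\{\|z_k\|^2/\mu_k,\ \|g_k\|\|s_k\|\}.\tag{3.2}$$

It is convenient to normalize the BFGS update. For the current $\mu$, let
$$\hat s_i=\frac{s_i}{\|s_i\|},\qquad P_i=I-\hat s_i\hat s_i^T,\qquad\psi_i=\frac{y_i}{\mu\|s_i\|}.$$
Let $G_i$ be $\mu$ times the matrix to which pair $i$ is applied. The first of these matrices is $\zeta I$, the final result is $G_k=\mu\hat H_k(\mu)$, and
$$G_{i+1}=V_i^TG_iV_i+\frac{\hat s_i\hat s_i^T}{1+\hat s_i^T\psi_i},\qquad V_i=P_i-\frac{P_i\psi_i\hat s_i^T}{1+\hat s_i^T\psi_i}.\tag{3.3}$$
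The updates are well defined and preserve positive definiteness whenever $\|\psi_i\|<1$.

We begin with the first steps of a cycle, where the memory may contain arbitrary old pairs.

**Lemma 3.1.** Every trial with $\mu\ge\mu_{\max}/2$ is well defined and satisfies (2.2). Consequently $b>a+m$, and for $a\le k\le a+m$,
$$g_k=g_a+O(\theta\|g_a\|/p),\qquad z_k=-g_a+O(\theta\|g_a\|/p).$$

*Proof.* Here $\|\psi_i\|\le L/\mu\le p^{-2}$ and $1-\zeta\le2p^{-2}$. By (3.3),
$$\|G_{i+1}-I\|\le(1+Cp^{-2})\|G_i-I\|+Cp^{-2}.$$
Thus $G_k=I+O(m/p^2)=I+O(\theta/p)$, and
$$\rho^2\le C(\theta/p)^2+(L/\mu)^2+L\Lambda\le C\theta/p\le1/p .$$
Moreover $-g_k^Td\ge(1-\sigma)\mu\|d\|^2\ge L\|d\|^2$, so Taylor's theorem gives $r\ge1$.

For $k\le a+m$, (3.1) gives $\mu_k\ge(1-\theta)\mu_{\max}$. Hence these steps are accepted and $\|y_k\|\le Cp^{-2}\|g_k\|$. The two estimates follow. ∎

For $a+m\le k\le b$, we split the gradient along the last step:
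$$g_k=u_k-v_k,\qquad u_k=P_{k-1}g_k,\qquad v_k=-(\hat s_{k-1}^Tg_k)\hat s_{k-1}.$$
Because step $k-1$ was accepted, $v_k$ is a positive multiple of $s_{k-1}$ and $\|v_k\|=(1+O(\sigma))\|z_{k-1}\|$. Define
$$w_k=\frac{\|v_k\|\,y_{k-1}}{\mu_k\|s_{k-1}\|},\qquad X_k^2=\|u_k\|^2+\|w_k\|^2+\frac{|v_k^Tw_k|}{\zeta_k},\qquad Z_k=\|u_k\|+\|P_{k-1}w_k\|.$$
When $k$ is fixed, we omit it and write $P=P_{k-1}$.

We have $\|u\|\le\|g_k+z_{k-1}\|\le\sqrt2\sigma\|z_{k-1}\|$. The other two terms of $X^2$ sum to at most $(\mu_{k-1}/\mu_k)^2\rho_{k-1}^2\|v\|^2$. Therefore
$$X\le2\sigma\|v\|,\qquad Z\le2X.\tag{3.4}$$

The next lemma shows that the $m-1$ older pairs have only a small effect on the step.

**Lemma 3.2.** Let $a+m\le k\le b$. Put $t=(1+v^Tw/\|v\|^2)^{-1}$ and $\tilde h=u+tPw$. The trial at $x_k$ is well defined, and
$$z=(t+\beta)v-q,\qquad q\perp v,\qquad q=\zeta\tilde h+O(\theta\zeta^2Z),\qquad\beta=O(\zeta Z^2/\|v\|^2).\tag{3.5}$$
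In particular, $\|z\|=(1+O(\zeta/p))\|v\|$. If $k<b$, then
$$v_{k+1}=(1+\chi)z,\qquad\chi=O\big(\zeta X^2/\|v\|^2+\zeta\rho_k^2\big)=O(\zeta/p).\tag{3.6}$$

*Proof.* We prove the lemma by induction on $k$, together with the angle bound
$$\|P_{i-1}\hat s_i\|\le5\sigma\zeta_i\qquad(a<i<b).\tag{3.7}$$
Lemma 3.1 gives (3.7) for $i\le a+m$. Assume that it holds for $i<k$.

All stored pairs belong to the current cycle. For them, (3.1) gives $\mu_i\le2\mu$ and $\zeta_i\le2\zeta$. Then (2.2) gives $\|\psi_i\|\le2\sigma$, so the updates are well defined.

Let $\epsilon_i=\|P_i(G_i-\zeta I)P_i\|$, so that $\epsilon_{k-m}=0$. For $k-m\le i\le k-2$, take a unit vector $x\perp\hat s_{i+1}$. By (3.7), $|\hat s_i^Tx|\le10\sigma\zeta$. By (3.3),
$$V_ix\perp\hat s_i,\qquad\|V_ix\|^2=1+O(\sigma^2\zeta),\qquad x^TG_{i+1}x=(V_ix)^TG_i(V_ix)+O(\sigma^2\zeta^2).$$
Hence $\epsilon_{i+1}\le(1+C/p)\epsilon_i+C\zeta^2/p$, which yields $\epsilon_{k-1}\le C\theta\zeta^2$.

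For the newest pair, $\hat s_{k-1}=v/\|v\|$ and $\psi_{k-1}=w/\|v\|$, so $V_{k-1}g=\tilde h$. Put $q=PG_{k-1}\tilde h$. Then (3.3) gives
$$z=-G_kg=tv-q+t\frac{w^Tq}{\|v\|^2}v .$$
Since $\|q-\zeta\tilde h\|\le\epsilon_{k-1}\|\tilde h\|$ and $w^Tq=(Pw)^Tq$, this proves (3.5).

By the definition of $X$ and (3.4),
$$|t-1|+|\beta|\le C\zeta X^2/\|v\|^2\le C\zeta/p,\qquad\|q\|\le2\zeta X\le4\sigma\zeta\|v\|.\tag{3.8}$$
This gives the estimate for $\|z\|$. It also gives $\|q\|/\|z\|\le5\sigma\zeta$, which is (3.7) for $i=k$.

Finally,
$$z^T(g+z)=(t+\beta)(t+\beta-1)\|v\|^2-q^Tu+\|q\|^2=O(\zeta X^2).$$
If $k<b$, then $v_{k+1}=(1+\chi)z$ with $\chi=-z^T(g+z+y_k)/\|z\|^2$. By (2.1), $|z^Ty_k|\le\zeta\rho_k^2\|z\|^2$, and (3.6) follows. ∎

We next construct a Lyapunov function for the momentum recursion that (3.5) approximates. Let $A$ be symmetric with $\|A\|\le L$. Write $x=x_++x_-$ for the splitting along its nonnegative and negative eigenspaces, and define $Jx=x_+-x_-$. For $\mu>0$, put
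$$B=A/\mu,\qquad\|v\|_\mu^2=\Lambda\,v^TJAv,\qquad N(u,v)^2=\|u\|^2+\|v\|_\mu^2 .$$
The matrix $JA$ is positive semidefinite, so $\|\cdot\|_\mu$ is a seminorm. Since $\ell\ge4L$,
$$\zeta\|B\|\le\frac{1-\zeta}4,\qquad\|Bv\|\le\frac12\|v\|_\mu,\qquad\|v\|_\mu\le\frac{\|v\|}{2\zeta}.\tag{3.9}$$
Define
$$Q_\mu(u,v)=\|u_+\|^2+2\|v_+\|_\mu^2+\tfrac12\|u_-\|^2+\tfrac12\|v_-\|_\mu^2-u_-^TBv_-,$$
$$\Phi_\mu(g,v)=g^TJg+Q_\mu(g+v,v).$$
By (3.9), $\frac14N^2\le Q_\mu\le2N^2$.

**Lemma 3.3.** For arbitrary vectors $g$ and $v$, put
$$u=g+v,\quad h=u+Bv,\quad\bar v=v-\zeta h,\quad\bar g=g+B\bar v,\quad\bar u=\bar g+\bar v .$$
Then $N(\bar u,\bar v)\le CN(u,v)$ and
$$\Phi_\mu(\bar g,\bar v)\le\Phi_\mu(g,v)-c\zeta N(u,v)^2 .$$

*Proof.* We have $\bar u=(I-\zeta I-\zeta B)h$, so the first claim follows from (3.9).

For the second, diagonalize $B$ and consider one coordinate, with eigenvalue $\alpha$. Put $\tau=\zeta|\alpha|\le(1-\zeta)/4$ and $\bar y=\alpha\bar v$. Let $[\,\cdot\,]$ denote the change of an expression from $(g,u,v)$ to $(\bar g,\bar u,\bar v)$. The four identities below follow by substituting
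$$v=\bar v+\zeta h,\quad u=h-\alpha v,\quad\bar u=(1-\zeta-\zeta\alpha)h,\quad\bar g=\bar u-\bar v,\quad g=\bar g-\bar y .$$

If $\alpha\ge0$, then
$$[u^2+\alpha v^2/\zeta]=-\alpha^2v^2-\{1-\tau-(1-\zeta-\tau)^2\}h^2\le-\zeta h^2,$$
$$[g^2+\alpha v^2/\zeta]=-2\alpha\bar v^2-\bar y^2-\tau h^2-2(\zeta+\tau)h\bar y\le-\alpha\bar v^2+\zeta\tau h^2 .$$
The last inequality uses $2\tau|h\bar y|\le\tau h^2+\bar y^2$ and $2\zeta|h\bar y|\le\alpha\bar v^2+\zeta\tau h^2$. The change of $\Phi_\mu$ in this coordinate is the sum of the two lines.

If $\alpha<0$, then
$$[u^2-g^2]=-2|\alpha|\bar v^2-\zeta(2-\zeta)h^2-2\tau h\bar v-2\zeta\tau h^2\le-\tfrac32|\alpha|\bar v^2-\zeta h^2,$$
$$[\,|\alpha|v^2/\zeta-g^2-2\alpha uv\,]=-2|\alpha|\bar v^2-\bar y^2-(3\tau+2\tau^2)h^2-4\tau h\bar v\le0 .$$
These inequalities use $2\tau|h\bar v|\le2\zeta\tau h^2+\frac12|\alpha|\bar v^2$ and $4\tau|h\bar v|\le2\tau h^2+2|\alpha|\bar v^2$. The change of $\Phi_\mu$ is half the sum of the two lines.

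Summing over the coordinates, $\Phi_\mu$ decreases by at least $\frac\zeta2(\|h\|^2+\|\bar v\|_\mu^2)$. By (3.9),
$$\|v\|_\mu\le\|\bar v\|_\mu+\tfrac12\|h\|,\qquad\|u\|\le\|h\|+\tfrac12\|v\|_\mu,$$
so the decrease is at least $c\zeta N(u,v)^2$. ∎

We say that a cycle is *$\delta$-close to $A$* if $\|\nabla^2f-A\|\le\delta$ on all its segments $[x_k,x_k+d_k]$, including that of the rejected trial. For such a cycle, put
$$\Phi_k=\Phi_{\mu_k}(g_k,v_k),\qquad N_k^2=\|u_k\|^2+\|v_k\|_{\mu_k}^2,\qquad D_k^2=\delta\Lambda_k\|v_k\|^2 .$$
We now transfer Lemma 3.3 to the actual iterates.

**Lemma 3.4.** Let the cycle be $\delta$-close to $A$. Let $a+m\le k\le b$ and $\delta\Lambda_k\le1/4$. Then
$$\rho_k\|v_k\|\le C(N_k+D_k).\tag{3.10}$$
If $k<b$, then also
$$\Phi_{k+1}\le\Phi_k-c\zeta_kN_k^2+C\zeta_kD_k^2 .\tag{3.11}$$

*Proof.* Closeness gives $\|w-Bv\|\le\delta\|v\|/\mu\le\zeta D$ and $|v^Tw|/\zeta\le\|v\|_\mu^2+D^2$. Hence $X\le C(N+D)$.

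Define $h,\bar v,\bar g,\bar u$ from $(g_k,v_k)$ as in Lemma 3.3, and let $\xi=z-\bar v$. We insert
$$tPw=w-\frac{v^Tw}{\|v\|^2}v+(t-1)Pw$$
into (3.5). With (3.8), this gives
$$\xi=\chi_0v+O\big(\zeta^2(\theta X+D)\big)\quad\text{for a scalar }\chi_0=O(\zeta X^2/\|v\|^2).$$
Put $E=\zeta(\sqrt\theta N+D)$. By (3.4) and (3.9),
$$\|\xi\|+\|\xi\|_\mu\le|\chi_0|(\|v\|+N)+C\zeta(\theta X+D)\le CE .\tag{3.12}$$
Thus $\|z\|_\mu\le C(N+D)$ and $g+z=u-\zeta h+\xi=O(N+D)$.

The gradient difference of the trial is $\tilde y=Bz+e$ with $\|e\|\le\delta\|z\|/\mu$. In particular,
$$\|e\|\le C\zeta D,\qquad\|z\|\|e\|\le C\zeta D^2 .$$
Each term on the right of (2.1) is therefore $O((N+D)^2)$, which proves (3.10).

Now let $k<b$. By (3.4), (3.6), (3.10) and $\rho_k\le\sigma$,
$$\|\chi z\|+\|\chi z\|_\mu\le C\zeta\sigma(N+D)\le CE .$$
Together with (3.12), this gives
$$\|v_{k+1}-\bar v\|+\|v_{k+1}-\bar v\|_\mu\le CE,\qquad g_{k+1}=\bar g+B\xi+e,\qquad u_{k+1}=\bar u+O(E).$$
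Since $Q_\mu^{1/2}$ is a seminorm equivalent to $N$,
$$Q_\mu(u_{k+1},v_{k+1})\le Q_\mu(\bar u,\bar v)+C(N+E)E .$$

For the indefinite part of $\Phi_\mu$, we write
$$g_{k+1}^TJg_{k+1}-\bar g^TJ\bar g=2(\bar u-\bar v)^TJ(B\xi+e)+O(E^2).$$
The term with $\bar u$ is $O(NE)$. The remaining terms satisfy
$$|\bar v^TJB\xi|\le\zeta\|\bar v\|_\mu\|\xi\|_\mu\le CNE,\qquad|\bar v^TJe|\le(\|z\|+\|\xi\|)\|e\|\le C\zeta D^2+CE^2 .$$

Finally, passing from $\mu_k$ to $\mu_{k+1}$ multiplies $\Lambda$ and $B$ by factors $1+O(\zeta/p)$. This changes $Q_\mu(u_{k+1},v_{k+1})$ by $O(\zeta(N+E)^2/p)$. Adding these estimates to Lemma 3.3 gives
$$\Phi_{k+1}\le\Phi_k-c\zeta N^2+C\zeta(\sqrt\theta N^2+ND+D^2).$$
For small $\theta$, Young's inequality yields (3.11). ∎

The next lemma shows that the decrease of $f$ is quadratic in the number of consecutive accepted steps. This is the source of the acceleration.

**Lemma 3.5.** For $a\le i<k\le b$,
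$$k-i\le Cp^{3/2}\,\frac{\sqrt{\ell(f_i-f_k)}}{\|g_k\|}.\tag{3.13}$$
If $b<\infty$, then
$$f_a-f_b\ge cp\Lambda_b\|g_b\|^2 .\tag{3.14}$$

*Proof.* Step 3 gives
$$\frac1{\zeta_{j+1}}-\frac1{\zeta_j}=\frac\ell{\mu_{j+1}}-\frac\ell{\mu_j}=\frac{1-\zeta_j}{p-\zeta_j}\le\frac1p .\tag{3.15}$$
Let $a\le j<k$ and $k-j\le p/(2\zeta_k)$. Then $\zeta_j\le2\zeta_k$, so $\sum_{l=j}^{k-1}\zeta_l/p\le1$. It follows from (3.1) that $\mu_j\le C\mu_k$.

Lemma 3.2 gives $\|v_{l+1}\|\le(1+C\zeta_l/p)\|v_l\|$ for $l\ge a+m$. Together with Lemma 3.1, this shows that $\|z_j\|\ge c\|g_k\|$. Summing (3.2) over those $j$ with $j\ge i$, we obtain
$$f_i-f_k\ge c\min\{k-i,\ p/\zeta_k\}\,\frac{\|g_k\|^2}{\mu_k}.\tag{3.16}$$

Suppose that $k-i\le p/\zeta_k$. Then $(k-i)^2\le(p/\zeta_k)(k-i)$, and (3.13) follows from (3.16) and $\mu_k/\zeta_k=\ell+\mu_k\le2p^2\ell$.

Suppose that $k-i>p/\zeta_k$. By (3.15) and Step 3, the quantity $\ell/\mu_j+\log(\mu_{\max}/\mu_j)$ increases by at least $1/p$ per step. Since $\log x\le\sqrt x$,
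$$k-i\le p\big(\ell/\mu_k+p\sqrt{\ell/\mu_k}\big)\le2p^2\sqrt{\ell\Lambda_k}.$$
In this case (3.16) reads $f_i-f_k\ge cp\Lambda_k\|g_k\|^2$, so (3.13) holds again.

If $b<\infty$, then $\mu_b<\mu_{\max}/2$ by Lemma 3.1, and so $b-a>p/2$. By (3.15), $1/\zeta_b\le2+(b-a)/p\le5(b-a)/p$. Now (3.16) gives (3.14). ∎

It remains to limit the number of rejections. We show that each of them lowers a quadratic form in the gradient.

**Lemma 3.6.** There are absolute constants $c_1,c_2\in(0,1]$ with the following property. Let
$$U(g)=g^TJg+\frac{c_1}p\|g\|^2 .$$
If a finite cycle is $\delta$-close to $A$ and $\delta(f_a-f_b)\le c_2\|g_b\|^2/p$, then
$$U(g_b)\le U(g_a)-\frac{c_1}p\|g_b\|^2 .$$

*Proof.* By (3.14), $\delta\Lambda_k\le\delta\Lambda_b\le C/p^2\le1/4$ throughout the cycle. Thus Lemma 3.4 applies, and $\delta\le\mu_k/4$.

Any trial in the cycle with $\rho\le\sigma$ satisfies
$$f(x_k+d)-f_k-g_k^Td\le\tfrac12|d^T\tilde y|+\delta\|d\|^2\le\big(\tfrac{\sigma^2}2+\tfrac14\big)\mu\|d\|^2\le-\tfrac12g_k^Td,\tag{3.17}$$
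and hence has $r\ge1$. The rejected trial must therefore have $\rho_b>\sigma$.

Since $D_b\le C\sigma^2\|v_b\|$, (3.10) gives $N_b\ge c\sigma\|g_b\|$. So there is an absolute constant $c_1\in(0,1]$ with
$$\Phi_b\ge g_b^TJg_b+\frac{3c_1}p\|g_b\|^2 .$$

At the start of the cycle, Lemma 3.1 and $L\Lambda_{a+m}\le Cp^{-2}$ give
$$\Phi_{a+m}\le g_a^TJg_a+\frac{C\theta}p\|g_a\|^2\le U(g_a).$$

By (3.2), $\zeta_kD_k^2=\delta\|v_k\|^2/\mu_k\le C\delta(f_k-f_{k+1})$. Summing (3.11) therefore gives
$$\Phi_b\le\Phi_{a+m}+Cc_2\|g_b\|^2/p .$$
The claim follows by choosing $c_2$ so that $Cc_2\le c_1$. ∎

We can now bound the length of any stretch of iterations on which the gradient stays large.

**Theorem 3.1.** There are absolute constants $c_0,C>0$ for which the following holds. Let $k_0<k_1$, and suppose that
$$\|g_k\|\ge\varepsilon\quad(k_0\le k\le k_1),\qquad f_{k_0}-f_{k_1}\le F .$$
Then, for every $R>0$ with $R\,\omega(R)\le c_0\varepsilon/p$,
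$$k_1-k_0\le Cp^2\,\frac{\sqrt{\ell F}}{\varepsilon}\sqrt{1+\frac F{\varepsilon R}}\ .$$

*Proof.* Cut $[k_0,k_1]$ into pieces at the indices where a trial is rejected. Let $\mathcal K$ be the set of right endpoints of the pieces. By (3.13) and the Cauchy–Schwarz inequality,
$$k_1-k_0\le Cp^{3/2}\sqrt{\ell F}\,\Big(\sum_{k\in\mathcal K}\|g_k\|^{-2}\Big)^{1/2}.\tag{3.18}$$

Divide $[f_{k_1},f_{k_0}]$ into $W=\lceil9F/(\varepsilon R)\rceil$ intervals of length at most $\varepsilon R/9$. Call a piece *regular* if it is a whole cycle and its function values lie in one of these intervals. Since $f_k$ is strictly decreasing, at most $W+1$ pieces are not regular. They contribute at most $(W+1)/\varepsilon^2$ to the sum in (3.18).

Consider the regular cycles belonging to one interval. They are consecutive. By (3.2), their accepted steps have total length at most $R/3$. By Lemma 3.2, each rejected trial satisfies $\|d_b\|\le2\|s_{b-1}\|\le2R/3$. Hence all these cycles are $\omega(R)$-close to one matrix $A$, namely the Hessian at their first point.

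Take $c_0=9c_2$. Then each of these cycles satisfies $\omega(R)(f_a-f_b)\le c_2\varepsilon^2/p$. So Lemma 3.6 applies to all of them with the same function $U$.

Fix an integer $j\ge0$, and consider the cycles in this group with
$$2^j\varepsilon^2\le\|g_b\|^2<2^{j+1}\varepsilon^2 .$$
At their endpoints, $|U(g_b)|\le2^{j+2}\varepsilon^2$. The value of $U$ decreases over every cycle in the group, and it decreases by at least $c_12^j\varepsilon^2/p$ over each of the selected cycles. There are therefore at most $1+8p/c_1$ of them.

Summing over $j$, the group contributes at most $Cp/\varepsilon^2$. The whole sum in (3.18) is thus at most $CpW/\varepsilon^2$, which proves the theorem. ∎

By Lemma 3.1, an iteration needs at most two trials. The iteration bounds below therefore also bound the number of evaluations, up to a constant factor. Let $f_*=\inf f$ and $\Delta=f_0-f_*$. The bounds in the introduction correspond to $\ell=4L$ and $p=C_0m$.

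**Corollary 3.1.** Suppose that $\omega(R)\le HR^\nu$ for some $H>0$ and $\nu\in[0,1]$. Then Algorithm 2.1 reaches $\|g_k\|<\varepsilon$ within
$$1+Cp^2\sqrt{\ell\Delta}\;\varepsilon^{-1}+Cp^2\sqrt\ell\,(pH)^{\frac1{2+2\nu}}\,\Delta\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}$$
iterations. If $\nabla^2f$ is $L_2$-Lipschitz, the last term is $Cp^{9/4}\ell^{1/2}L_2^{1/4}\Delta\,\varepsilon^{-7/4}$.

*Proof.* Apply Theorem 3.1 with $k_0=0$, $F=\Delta$ and $R=(c_0\varepsilon/(pH))^{1/(1+\nu)}$. ∎

The case $\nu=0$, $H=2L$ always applies and gives the order $\varepsilon^{-2}$. For every $\nu$, the exponent equals that of the heavy-ball method in [11].

**Corollary 3.2.** Suppose that $\|\nabla f(x)\|^2\ge2\lambda(f(x)-f_*)$ whenever $f(x)\le f_0$, where $0<\lambda\le L$.

(i) If $\nabla^2f$ is $L_2$-Lipschitz and $0<\varepsilon\le\Delta$, then $f_k-f_*\le\varepsilon$ holds within
$$Cp^2\sqrt{\ell/\lambda}\,\Big[\log\frac{2\Delta}\varepsilon+p^{1/4}\Big(\frac{L_2^2\Delta}{\lambda^3}\Big)^{1/8}\Big]$$
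iterations.

(ii) If $\nabla^2f$ is only uniformly continuous, then
$$\limsup_{k\to\infty}(f_k-f_*)^{1/k}\le\exp\big(-cp^{-2}\sqrt{\lambda/\ell}\big).$$

*Proof.* The indices with $F/2<f_k-f_*\le F$ are consecutive, and they satisfy $\|g_k\|\ge\sqrt{\lambda F}$. In case (i), Theorem 3.1 with $R$ chosen as in Corollary 3.1 bounds their number by
$$Cp^2\sqrt{\ell/\lambda}\,\big[1+p^{1/4}(L_2^2F/\lambda^3)^{1/8}\big].$$
Summing over $F=\Delta,\Delta/2,\dots$ with $F>\varepsilon$ proves (i).

In case (ii), $R=\sqrt{F/\lambda}$ is admissible for all small $F$. The number of indices is then at most $Cp^2\sqrt{\ell/\lambda}$, which proves (ii). ∎

## 4 The original control rule

The algorithm of [15] uses only the ratio $r$. Its parameters satisfy $0<\eta_1<\eta_2\le1$ and $0<\gamma_1\le1<\gamma_2$.

- If $r<\eta_1$, it rejects the trial and multiplies $\mu$ by $\gamma_2$.
- If $\eta_1\le r<\eta_2$, it accepts the trial and keeps $\mu$.
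- If $r\ge\eta_2$, it accepts the trial and replaces $\mu$ by $\max\{\mu_{\min},\gamma_1\mu\}$.

We show that this rule already gives acceleration on quadratics when $\gamma_1$ is close to one. No reset of $\mu$ is involved.

**Theorem 4.1.** Let $f$ be a quadratic with Hessian $A$, where $0\prec\lambda I\preceq A\preceq LI$, and let $0<\varepsilon<1$. Let $\ell\ge4L$, $p\ge C_0m$ and
$$T\ge C_1p\sqrt{\ell/\lambda}\,\log(2/\varepsilon),$$
where $C_1$ is a sufficiently large absolute constant. Run the algorithm of [15] with the constant scaling $1/\ell$ and
$$\mu_0=p^2\ell,\qquad0<\mu_{\min}\le\sqrt{\lambda\ell},\qquad\gamma_1=1-1/T .$$
Then $\|g_k\|\le\varepsilon\|g_0\|$ for some $k\le T\log(p^2\sqrt{\ell/\lambda})$, and no trial is rejected before $x_k$ is reached.

For $\kappa=L/\lambda$, the smallest admissible parameters give $O(m\sqrt\kappa\,\log(2m\kappa)\log(2/\varepsilon))$ evaluations.

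*Proof.* Let $b$ be the first index at which the first trial has $\rho_b>\sigma$. The residual is used here only in the analysis.

For $k<b$, (3.17) with $\delta=0$ gives $r\ge1\ge\eta_2$, so the step is accepted. Also $1/p\ge\rho_k^2\ge\lambda\Lambda_k$, which implies $\mu_k\ge\sqrt{p\lambda\ell}$. Hence, for $k\le b$,
$$\mu_k=\gamma_1^k\mu_0\ge\sqrt{\lambda\ell},\qquad\zeta_k\ge\tfrac12\sqrt{\lambda/\ell}\ge p/T .$$
In particular, $b\le T\log(p^2\sqrt{\ell/\lambda})$, and (3.1) holds. Lemmas 3.1–3.4 thus apply with $a=0$, $\delta=0$ and $J=I$. Lemma 3.1 gives $\mu_b<\mu_0/2$, so $b>T/2$.

We claim that
$$\mathcal E_k=\frac{N_k^2}{\Lambda_k\|v_k\|^2}=\frac{v_k^TAv_k}{\|v_k\|^2}+\frac{\|u_k\|^2}{\Lambda_k\|v_k\|^2}$$
is nonincreasing for $m\le k\le b$.

Fix $m\le k<b$, and let $M=I-\zeta I-\zeta B$. By (3.9), $0\preceq M\preceq I$. We have $w=Bv$ and $g+t(v+w)=\tilde h$. Thus (3.5) gives
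$$g_{k+1}+z=\tilde h+\beta(v+w)-(I+B)q=M\tilde h+O(\sqrt\theta\,\zeta Z).$$
Since $\|u_{k+1}\|\le\|g_{k+1}+z\|$ and $\|v_{k+1}\|=(1+O(\zeta/p))\|v\|$,
$$\|v\|^2\frac{\|u_{k+1}\|^2}{\|v_{k+1}\|^2}\le\|M\tilde h\|^2+C\sqrt\theta\,\zeta Z^2 .$$

Next, $v_{k+1}$ is parallel to $z$, and $\|z\|\ge(t+\beta)\|v\|$. Using $q\perp v$, (3.5), (3.8) and (3.9), we get
$$\|v\|^2\frac{\|v_{k+1}\|_\mu^2}{\|v_{k+1}\|^2}\le\Big\|v-\frac q{t+\beta}\Big\|_\mu^2=\|v\|_\mu^2-2t(Pw)^T\tilde h+\zeta\tilde h^TB\tilde h+O(\theta\zeta Z^2).$$

We add the last two estimates, using
$$\Lambda_{k+1}\ge\Lambda_k,\qquad M^2+\zeta B\preceq(1-\zeta)I,\qquad\|\tilde h\|^2-2t(Pw)^T\tilde h=\|u\|^2-t^2\|Pw\|^2 .$$
The result is
$$\Lambda_k\|v\|^2\mathcal E_{k+1}\le N_k^2-t^2\|Pw\|^2-\zeta\|\tilde h\|^2+C\sqrt\theta\,\zeta Z^2 .$$
Because $Z\le\|\tilde h\|+3\|Pw\|$, the right side is at most $N_k^2$ for small $\theta$. This proves the claim.

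By (3.10) and $\rho_b>\sigma$, we have $\mathcal E_b\ge c/(p\Lambda_b)$. The claim then gives, for $m\le k<b$,
$$\zeta_kN_k^2=\frac{\mathcal E_k\|v_k\|^2}{\mu_k}\ge\frac{c\,\zeta_b\mu_b}{p\,\mu_k}\|v_k\|^2 .$$
Here $N_k\le X_k\le2\sigma\|v_k\|$, so $\|g_k\|^2\le\Phi_k\le2\|v_k\|^2$. By (3.11), $\Phi_k$ is nonincreasing, and by Lemma 3.1, $\Phi_m\le2\|g_0\|^2$.

The last $\lfloor T/4\rfloor$ indices $k<b$ satisfy $k\ge m$ and $\mu_k\le2\mu_b$. For them, (3.11) gives $\Phi_{k+1}\le(1-c\zeta_b/p)\Phi_k$. Therefore
$$\|g_b\|^2\le2\|g_0\|^2\exp\big(-cT\sqrt{\lambda/\ell}\,/p\big)\le\varepsilon^2\|g_0\|^2$$
when $C_1$ is large enough. ∎

## 5 Conclusion

The shift of the secant pairs was introduced as a substitute for the line search. We have shown that, when it is decreased slowly, it also makes L-BFGS an accelerated method. For every fixed memory, the resulting descent method attains the optimal order $\varepsilon^{-7/4}$ on nonconvex functions with Lipschitz Hessian. It also has a square-root linear rate under the Polyak–Łojasiewicz condition.

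These are worst-case results. We have not optimized the constants or tested the algorithm numerically. The analysis needs a constant scaling based on an upper bound for $L$, and it does not cover the usual choice $\gamma_k=s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$. The bounds also grow with $m$, so they do not explain why additional pairs help in practice. Removing these two limitations is left for future work.
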